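# The Value of Demand Information under Word-of-Mouth and Constant Capacity: A (log m)/m Law for Unstable Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service firm with constant capacity can influence word-of-mouth (WoM) about its fill rate only through advertising. We ask how much such a firm loses when its demand information is good but imperfect. We use the model of Dipkaya, Batun and Çavdar, with small independent uniform shocks added to the market size. We assume three explicit instability conditions and a starting reputation inside the band where the firm can stay sold out. One of that paper's test instances meets these assumptions.

Suppose the firm knows the next $n$ shocks to $b$ binary digits, and let $m=\min\{n,b\}$. We prove that its best long-run profit per period falls short of the fully informed firm's by order exactly $(\log m)/m$. Forecast errors of size $\varepsilon$ therefore cost order $\log\log(1/\varepsilon)/\log(1/\varepsilon)$, even when the forecast covers the entire future. With variable capacity they cost at most order $\varepsilon$.

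## 1 Introduction

Customers who are turned away tell others. A firm that cannot adjust its capacity therefore faces a feedback loop. A good reputation brings crowding, crowding damages the reputation, and the quiet period that follows restores it.

Dipkaya, Batun and Çavdar [1] model this loop and ask what information about demand is worth. They compare an *aware* firm, which plans the whole horizon, with a *naive* firm, which plans one period at a time. Under variable capacity they characterize both policies. Under constant capacity they treat special cases and otherwise rely on experiments, which show irregular optimal schedules and large profit gaps.

Most firms lie between these extremes, since they see a limited distance ahead with limited accuracy. We study three questions:

- What does the fully informed firm earn in the long run?
- How quickly does the value of the missing information fall as forecasts become longer or more accurate?
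- How does the answer depend on capacity flexibility?

So that there is something to forecast, we add small independent uniform shocks to the market size. We answer the questions for the *unstable markets* defined in Section 3, starting inside their sold-out band. The main finding is that the gap closes at the slow rate $(\log m)/m$, where $m$ is the smaller of the forecast length and the number of known digits. The lower bound covers every policy, although the firm knows the model and observes the past exactly. A policy that plans in blocks attains the rate.

Section 2 reviews related work and Section 3 gives the model. Section 4 states the results. Section 5 presents an example and its implications, and Section 6 concludes. The main proofs are in the appendices.

## 2 Literature Review

Demand that depends on past service is studied by Gaur and Park [2] and by Adelman and Mersereau [3]. Rump and Stidham [4] show that adaptive reactions to congestion can make a service system chaotic. The closest work is [1], whose dynamics and costs we adopt. Its evidence on the size of the value of information is computational.

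Forecast horizons have a long history in operations management [5]. In linear control with quadratic or strongly convex costs, the loss from seeing only $n$ periods ahead decays exponentially in $n$ [6, 7]. Our system has one state variable and two actions, yet its loss decays more slowly than $1/n$.

That controls must carry enough entropy to offset instability is the principle behind data-rate theorems [8, 9]. Related questions arise for digit frequencies in non-integer bases [10, 11]. Our formula for the aware firm has this form. We use it as the benchmark for the main result.

The proofs borrow several ideas. Logarithmic corrections, and second moments restricted by a barrier, come from branching random walks [12, 13]. Mallein and Miłoś [14] treat such walks in a random environment. Blockwise search of a random tree appears in [15]. The rate $(\log n)/n$ is known for lossy block codes [16], where a local limit factor plays the role it plays here. Separating overlapping intervals by random perturbations is the transversality method, as in [17].

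These results do not apply directly. All our advertising plans face the same shocks, so their outcomes are dependent. A firm also need not plan in blocks, and may carry a favorable position from one forecast window into the next. Lemma 6 and Proposition 2 address these two difficulties.

## 3 Modeling

### 3.1 Demand and information

In period $i$ the firm has reputation $R_i$ and chooses an advertisement level $A_i\in\{L,H\}$, where $0\le L<H<1$. As in [1],
$$R_i'=R_i+(1-R_i)A_i^\alpha,\qquad D_i=\Lambda_i\,(1-k/R_i')^+,$$
$$R_{i+1}=(1-w)R_i'+w\min\{1,S/D_i\},$$
with $R_{i+1}=R_i'$ if $D_i=0$. Here $S$ is the capacity, $\alpha>0$ is the advertisement resistance, and $w\in(0,1]$ is the weight of WoM. Nobody buys below the reputation $k\in(0,1)$. The profit is
$$\pi_i=p\min\{D_i,S\}-c_SS-c_AA_i,\qquad p>c_S\ge 0,\quad c_A>0.$$

The market size is $\Lambda_i=\Lambda(1+\eta U_i)$, where the shocks $U_i$ are independent and uniform on $[0,1]$. The model of [1] is the case $\eta=0$. We write $R_{i+1}=f_{A_i}(R_i,U_i)$ and $f_a(R)=f_a(R,0)$.

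Let $n,b\in\{1,2,\dots,\infty\}$. When choosing $A_i$, an **$(n,b)$-firm** knows

1. the model, $R_1$, and $U_1,\dots,U_{i-1}$ exactly;
2. the first $b$ binary digits of each of $U_i,\dots,U_{i+n-1}$.

The **aware firm** has $n=b=\infty$. Let $\Pi_N(n,b)$ be the best expected profit over $N$ periods. Define
$$V(n,b)=\limsup_{N\to\infty}\frac{\Pi_N(n,b)}N,\qquad \mathrm{VoI}(n,b)=V(\infty,\infty)-V(n,b).$$

### 3.2 Unstable markets

Let $\kappa=c_A(H-L)$. We call a market **unstable** if there is a band $[x_-,x_+]\subset(k,1)$ for which the model without shocks satisfies the following conditions.

**(C1) WoM overreacts.** Demand exceeds capacity at reputation $x_-$ under $L$. Moreover $f_H(x_-)=x_+$, $f_L(x_+)=x_-$, and $f_H'(x_+)<-1$.

**(C2) The firm has a choice.** For some $R$ in the band, both $f_L(R)$ and $f_H(R)$ lie in $(x_-,x_+)$.

**(C3) Leaving the band leads to boom and bust.** There are $k<x_0<x_1<x_-$ such that, for all $a,a'\in\{L,H\}$,
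$$f_a>x_0\ \text{on }[x_0,1],\qquad f_a<x_-\ \text{on }(x_+,1],$$
$$f_{a'}(f_a(R))<\max\{R,x_1\}\ \text{ for }R\in[x_0,x_-).$$
At reputation $x_1$ under $H$, the lost revenue $p(S-D)$ exceeds $2\kappa$.

## 4 Analysis

### 4.1 Variable capacity firms

**Proposition 1.** *If capacity is chosen in each period and $R_1>k$, then $\mathrm{VoI}(n,b)\le c_S\Lambda\eta\,2^{-b}$ for every $n\ge1$.*

*Proof.* No firm earns more than $(p-c_S)\Lambda_i(1-k)-c_AL$ in period $i$. Choose $L$, and set capacity to the largest demand consistent with the forecast. The fill rate is always one, so $R_i\to1$ geometrically. Idle capacity is at most $\Lambda\eta2^{-b}$. ∎

### 4.2 Constant capacity firms

From now on the market is unstable and $R_1\in(x_-,x_+)$. The letters $c,C$ denote positive constants that may change from line to line. They and the constants in $O(\cdot)$ and $\asymp$ may depend on the market, $R_1$ and $\eta$. They never depend on the realized shocks or on a horizon.

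**Lemma 1.** *There are $\lambda<1$ and compact intervals $O,K',K,I$ of positive length, with $R_1\in K$, $O\subset K$, $K'\subset\operatorname{int}K$ and $x_-\in I\supset K$, such that the following hold for all small $\eta>0$ and all $U\in[-1,2]$.*

*(a) On $I$, demand exceeds capacity, $f_a$ is smooth, $\partial_Rf_a\le-1/\lambda$, and $\partial_Uf_a\ne0$. The map $f_a(\cdot,U)$ has an inverse branch $\phi_{a,U}:I\to\operatorname{int}I$.*

*(b) For $R\in K$, we have $f_H(R,U)\in K'$ if $R\le\max O$, and $f_L(R,U)\in K'$ if $R\ge\min O$.*

*(c) The map $(R,U)\mapsto(f_L(R,U),f_H(R,U))$ has nonzero Jacobian for $R\in I$.*

*(d) In the first $t$ periods after the reputation leaves $I$, the firm loses revenue at least $\kappa t-C$.*

The proof is in Appendix A. All later arguments use the dynamics only through this lemma.

A *block* is a set of consecutive periods. A *plan* $z$ assigns an action to each period of a block, and $h(z)$ counts its high advertisements. For a block numbered $1,\dots,t$, put
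$$\phi_z=\phi_{z_1,U_1}\circ\cdots\circ\phi_{z_t,U_t},\qquad d_z=|\phi_z'(x_-)|,\qquad F_t(\theta)=\log\sum_z e^{-\theta h(z)}d_z .$$
The plan keeps the reputation in $I$ exactly when the starting reputation lies in $\phi_z(I)$.

**Lemma 2.** *The limit $P(\theta)=\lim_t \mathbb EF_t(\theta)/t$ exists. On $(0,\infty)$, the function $-P(\theta)/\theta$ has a unique maximizer $\theta^*$. Its maximum $\rho^*$ lies in $(0,1)$.*

The proof is in Appendix B. Let $\pi_0=(p-c_S)S-c_AL$ be the profit of a sold-out period under $L$.

**Theorem 1.** *Consider any unstable market with constant capacity and $R_1\in(x_-,x_+)$. For every sufficiently small $\eta>0$, the following hold.*

*(i) The aware firm earns $\Pi_N(\infty,\infty)=N(\pi_0-\kappa\rho^*)+O(\log N)$.*

*(ii) Whenever $2\le m=\min\{n,b\}<\infty$,*
$$c\,\frac{\log m}{m}\ \le\ \mathrm{VoI}(n,b)\ \le\ C\,\frac{\log m}{m}.$$

*(iii) As $n\to\infty$,*
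$$\mathrm{VoI}(n,\infty)\ge\Big(\frac{\kappa}{2\theta^*}-o(1)\Big)\frac{\log n}{n}.$$

The theorem rests on two propositions. Define the loss $\mathcal L_N=(N\pi_0-\sum_{i\le N}\pi_i)/\kappa$. It equals the number of high advertisements plus the lost revenue divided by $\kappa$.

**Proposition 2.** *Put $t=n+1$ for an $(n,\infty)$-firm, and $t=\lceil b\log2/\log(1/\lambda)\rceil$ for an $(\infty,b)$-firm. Uniformly over its policies, which may depend on $N$,*
$$\liminf_{N\to\infty}\frac{\mathbb E\mathcal L_N}{N}\ge\rho^*+\Big(\frac1{2\theta^*}-o(1)\Big)\frac{\log t}{t}\qquad(t\to\infty).$$

The proof, in Appendix C, gives a total weight to the plans that the firm cannot yet rule out. It shows that committing to one plan costs a factor of about $\sqrt t$ in every forecast window.

**Proposition 3.** *For $T\ge2$ and $R\in K$, with the minimum taken over plans of length $T$,*
$$\mathbb E\min\{h(z):R\in\phi_z(K')\}\le\rho^*T+C\log T .$$

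Appendix D proves this, and Appendix E deduces Theorem 1.

## 5 Example and Discussion

### 5.1 A test instance from [1]

Take the printed parameters of the experiment on the weight of WoM in [1], at $w=0.6$:
$$R_1=0.55,\quad L=0.26,\quad H=0.62,\quad\alpha=7.47,\quad\Lambda=2347,\quad S=279,$$
$$p=11.05,\quad c_S=6.81,\quad c_A=369.52,\quad k=15.85/35.39.$$

The band is approximately $[0.5485,0.5776]$, so it contains $R_1$. Demand exceeds capacity once $R'>0.509$, and $f_H'(x_+)\approx-1.16$. This gives (C1). At $R=0.563$ the two successors are about $0.574$ and $0.552$, which gives (C2).

For (C3), take $x_0=0.47$ and $x_1=0.486$. As a function of $R'>k$, the next reputation takes values in $[0.476,0.804]$. It is convex on the sold-out range and is about $0.529$ at $R'=1$. This gives the first two inequalities.

From $[0.47,0.518]$, one step leads into $[0.665,0.804]$, and the next leads below $0.486$. On $[0.518,x_-)$, convexity bounds every two-step successor by $\max\{f_L(f_H(R)),0.486\}$. There $f_L\circ f_H$ has slope above one, and it fixes $x_-$. Finally, the lost revenue at $x_1$ is about $358$, while $2\kappa\approx266$.

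Theorem 1 therefore applies to this market once small shocks are added.

### 5.2 Managerial insights

In an unstable market, forecast accuracy is a poor substitute for capacity flexibility. With $\varepsilon=2^{-b}$, variable capacity makes the loss at most proportional to $\varepsilon$. Under constant capacity the loss vanishes more slowly than every power of $\varepsilon$.

Length and accuracy must improve together, because the smaller of $n$ and $b$ determines the order of the loss. This loss need not appear in sales figures. The policy that attains the optimal rate is sold out in every period, and its whole shortfall is extra advertising.

## 6 Conclusion

We determined the exact order of the value of demand information in unstable constant-capacity WoM markets with small shocks, starting inside the band. We did not determine the leading constant, so Theorem 1(iii) is only a lower bound. Our constants are not claimed to be uniform as $\eta\to0$. Markets in which advertising can restore the reputation after it leaves the band remain open.

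## Appendix A. Proof of Lemma 1

Put $x=R+(1-R)a^\alpha$ and $s=S/(\Lambda(1+\eta U))$. Near the band,
$$f_a=(1-w)x+\frac{wsx}{x-k},\qquad -\partial_Rf_a=(1-a^\alpha)\Big(\frac{wsk}{(x-k)^2}-(1-w)\Big).$$
Without shocks, the last expression is smallest on the band at $R=x_+$, $a=H$. By (C1), both maps therefore have slope below $-1$ near the band, and $f_H<f_L$ there.

For small $\epsilon$, take $I=[x_--\epsilon,x_++\epsilon]$ and $K=[x_-+\epsilon,x_+-\epsilon]$. Let $O$ be a small interval around the point in (C2). The endpoint identities in (C1) show that $f_a(I)$ contains a neighborhood of $I$. Together with (C2), they place the images listed in (b) in $\operatorname{int}K$. Choose $K'$ to contain these images in its interior. All inclusions are strict, so they persist for small $\eta$. Since $\partial_sf_a>0$, this proves (a) and (b).

For (c), compute
$$\frac{-\partial_Rf_a}{\partial_sf_a}=\frac{1-a^\alpha}{wx}\Big(\frac{wsk}{x-k}-(1-w)(x-k)\Big).$$
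Both factors are positive and strictly larger for $L$ than for $H$. The two gradients are therefore not parallel.

For (d), compactness and (C3) give $0<\epsilon'\le\min\{\epsilon,x_--x_1\}$ and $\epsilon''>0$ such that, for small $\eta$:

- $[x_0,1]$ is invariant;
- one step takes $[x_++\epsilon,1]$ below $x_--\epsilon'$;
- two steps take any $R\in[x_0,x_--\epsilon']$ below $\max\{R,x_1\}-\epsilon''$.

So, from a bounded time after leaving $I$, every second period has reputation at most $x_1$. Each such period loses revenue at least $2\kappa$. ∎

## Appendix B. Weights of Plans and Proof of Lemma 2

For $y_t\in I$, put $y_{j-1}=\phi_{z_j,U_j}(y_j)$. Then
$$\log|\phi_z'(y_t)|=\sum_{j=1}^t\log|\phi'_{z_j,U_j}(y_j)|.\tag{1}$$
Changing the action or shock in period $j$ leaves later terms unchanged. Its effect on term $i\le j$ is damped by $\lambda^{j-i}$. Hence $\log|\phi_z'(y)|$ is $C$-Lipschitz in $y$ and in each shock. Writing $|E|$ for Lebesgue measure, we get
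$$|\phi_z(E)|\asymp d_z|E|\quad(E\subset I),\qquad d_{zz'}\asymp d_zd_{z'}.\tag{2}$$

Write $F_B$ for the function $F$ of a block $B$, and $z^j$ for the first $j$ actions of $z$. For fixed shocks, define the probability $\mu^\theta(z)=e^{-\theta h(z)-F_t(\theta)}d_z$. Under it, $h$ has mean $-F_t'(\theta)$ and variance $F_t''(\theta)$.

**Lemma 3.** *Uniformly in the shocks and in $\theta$ from a compact set:*

*(a) For adjacent blocks, $F_{B\cup B'}=F_B+F_{B'}+O(1)$. The same holds for $F'$.*

*(b) $ct\le F_t''\le Ct$, and $\mathbb E_{\mu^\theta}\max_{j\le t}\big(h(z^j)+F_j'\big)^2\le Ct$.*

*(c) For $t\ge2$ and every $j$, we have $\mu^\theta(h=j)\le C\delta_t$, where $\delta_t=\sqrt{(\log t)/t}$.*

*Proof.* (a) The claim for $F$ follows from (2). For $F'$, put $\psi_j(y)=\sum_{z^j}e^{-\theta h(z^j)}|\phi_{z^j}'(y)|$, whose logarithm is $C$-Lipschitz. Starting from $y_t=x_-$, the points $y_j$ form a backward Markov chain under $\mu^\theta$. It selects $z_j=a$ with probability
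$$e^{-\theta h(a)}\,|\phi_{a,U_j}'(y_j)|\,\psi_{j-1}(\phi_{a,U_j}(y_j))/\psi_j(y_j).$$
This is at least $c$ and is $C$-Lipschitz in $y_j$.

Couple two copies with different starting points optimally at each step, as in [18]. After $l$ consecutive agreements, they disagree with probability at most $\min\{1-c,C\lambda^l\}$. Each run of agreements thus never ends with probability at least some $c'>0$, and ends at length $l$ with probability $O(\lambda^l)$. So the time of the last disagreement has an exponential tail. It follows that
$$\mathbb E_{\mu^\theta}[h(z^j)\mid z_{j+1},\dots,z_t]=-F_j'+O(1),\tag{3}$$
and that $|\mathrm{Cov}(\psi(y_0),h(z_j))|\le C\,\mathrm{Lip}(\psi)e^{-cj}$ for Lipschitz $\psi$.

The law of $(z_{j+1},\dots,z_t)$ is the measure $\mu^\theta$ of that block, reweighted by $\psi_j(y_j)$. By the covariance bound, this reweighting changes its mean count by $O(1)$. Together with (3), this proves (a).

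(b) By (3) and (a), $M_j=\mathbb E_{\mu^\theta}[h(z)\mid z_{j+1},\dots,z_t]$ is a reverse martingale with bounded increments. Also $h(z^j)+F_j'=M_0-M_j+O(1)$. Doob's inequality gives both upper bounds.

For the lower bound, let $\xi_j=h(z_j)-\mathbb E_{\mu^\theta}[h(z_j)\mid z_i,\ i\ne j]$. By (1), the conditional log-odds of $z_j$ are bounded, and changing $z_i$ alters them by $O(\lambda^{|i-j|})$. Each $\xi_i$ is orthogonal to all functions that do not depend on $z_i$. Therefore
$$\mathrm{Var}\Big(\sum_j\xi_j\Big)\le Ct,\qquad\mathrm{Cov}\Big(h,\sum_j\xi_j\Big)=\sum_j\mathbb E_{\mu^\theta}\xi_j^2\ge ct.$$
Cauchy–Schwarz gives $\mathrm{Var}(h)\ge ct$.

(c) Assume $t$ is large. Fix all actions except those at multiples of $g=\lceil\log t/\log(1/\lambda)\rceil$. Up to $O(1/t)$, each term of (1) depends on at most one free action. So the conditional law is within a constant factor of a product of Bernoulli laws with parameters in $[c,1-c]$. A sum of $\lfloor t/g\rfloor$ such variables has atoms of size $O(\sqrt{g/t})$. ∎

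*Proof of Lemma 2.* Part (a) and Fekete's lemma show that $\mathbb EF_t/t$ and $\mathbb EF_t'/t$ converge locally uniformly, with
$$\mathbb EF_t=tP+O(1),\qquad\mathbb EF_t'=tP'+O(1).$$
By part (b), $P'$ is strictly increasing.

By Lemma 1(b), the sets $\phi_{L,U}(K)$ and $\phi_{H,U}(K)$ cover $K$, and both contain $O$. Thus
$$|\phi_{zL}(K)|+|\phi_{zH}(K)|\ge|\phi_z(K)|+|\phi_z(O)|\ge(1+c)|\phi_z(K)|.$$
For all shocks and all $\theta\ge0$, this gives
$$F_t(\theta)\ge(c-\theta)t-C.\tag{4}$$
Also $-C\le P(\theta)\le\log(1+e^{-\theta})+\log\lambda$.

So $-P(\theta)/\theta$ tends to $-\infty$ at $0$ and to $0$ at $\infty$. It is positive for large $\theta$ and always below one. At a maximizer, $\theta P'=P$. This equation has only one positive solution, since $\theta P'-P$ is strictly increasing. ∎

From now on, $\theta=\theta^*$ and $\mu=\mu^{\theta^*}$. Define the *surplus* of a plan on a block $B$ by
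$$\sigma(z)=-\theta h(z)-F_B(\theta).$$
Then $\mu(z)=d_ze^{\sigma(z)}$ and $\sigma(zz')=\sigma(z)+\sigma(z')+O(1)$. On a block of length $r\ge2$, the surpluses lie in a progression with step $\theta$. Summing a geometric series in Lemma 3(c) gives
$$\sum_zd_z\,\mathbf 1\{e^{\sigma(z)}\ge x\}\le C\delta_r/x\qquad(x>0).\tag{5}$$

## Appendix C. Proof of Proposition 2

Let $t$ be large and $r=\lceil t/\log t\rceil$. Divide the horizon into blocks of length $T=t+r$. Consider one block, number its periods from one, and let $R$ be its starting reputation.

**The weight of the remaining plans.** We single out one *hidden variable*. It is $U_t$ for the $(n,\infty)$-firm, and the unknown digits of $U_1$ for the $(\infty,b)$-firm. In both cases $R$ does not depend on it.

Hats denote quantities computed from $U_1,\dots,U_t$ with all digits unknown at the start of the block set to zero. For plans $z$ of length $t$, we have $\hat d_z\asymp d_z$ and $\hat\sigma(z)=\sigma(z)+O(1)$. Indeed, in the first case only one shock changes, and in the second $t2^{-b}=O(1)$.

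In the two cases respectively, define
$$k_z(y)=\mathbf 1\{y\in\phi_{z^n}(I)\},\qquad k_z(y)=2^b\hat d_z\,\mathbf 1\{|y-\hat\phi_z(x_-)|\le C_02^{-b}\}.$$
Since $\lambda^t\le2^{-b}$ in the second case, we can fix $C_0$ so that its indicator equals one on $\phi_z(I)$. In both cases $\int k_z\le C\hat d_z$.

Let $\mathbb P'$ denote probability given everything except the hidden variable. For every fixed Borel set $E\subset I$,
$$\mathbb P'(R\in\phi_z(E))\le C\,k_z(R)\,|E|.\tag{6}$$
In the first case, this holds because the last step has bounded density. In the second, the first step has density at most $C2^b$, and it must land in a fixed set of measure at most $C\hat d_z|E|$.

Put $W(y)=\sum_ze^{\hat\sigma(z)}k_z(y)$. Then $\int W\le C$. Moreover, $|\log W(y)|\le Ct$ whenever some plan keeps the reputation in $I$ for $t$ periods starting from $y$.

**One block.** Let $W^+$ be the corresponding function for the next block. Suppose the reputation has not left $I$ by the end of the present block. Write the firm's actions as $zz'$, with lengths $t$ and $r$, and its final reputation as $R^+$. Put
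$$M=e^{\sigma(zz')}\,W^+(R^+)/W(R).$$
If the reputation has left $I$, put $M=0$.

If $M\ge x>0$, then $R\in\phi_z(\phi_{z'}(E_{z,z'}))$ for some $z,z'$, where
$$E_{z,z'}=\{y\in I:\ Ce^{\hat\sigma(z)+\sigma(z')}W^+(y)\ge xW(R)\}.$$
The set $\phi_{z'}(E_{z,z'})$ does not depend on the hidden variable. When $W(R)>0$, a union bound with (6), (2) and (5) gives
$$\begin{aligned}\mathbb P'(M\ge x)&\le C\sum_zk_z(R)\int_I\sum_{z'}d_{z'}\mathbf 1\{y\in E_{z,z'}\}\,dy\\&\le\frac{C\delta_r}{xW(R)}\sum_zk_z(R)e^{\hat\sigma(z)}\int_IW^+\ \le\ \frac{C\delta_r}{x}.\end{aligned}$$
When $W(R)=0$, we have $M=0$. Hence $Y=\log\max\{M,\delta_r\}$ satisfies $\mathbb EY\le\log\delta_r+C$.

**Summing over blocks.** Index the complete blocks by $j$. Suppose the reputation stays in $I$ through exactly the first $j_0$ of them. For $j<j_0$, the number $h_j$ of high advertisements satisfies
$$\theta h_j\ge-F_{B_j}-Y_j+\log W_{j+1}-\log W_j,$$
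where each $W_j$ is evaluated at its block's starting reputation. The logarithms telescope to $O(t)$.

By Lemma 1(d), we may charge a loss of $T$ to each block with $j>j_0+1$, up to one additive constant in total. For large $t$, (4) gives
$$\theta T\ge-F_{B_j}-\log\delta_r\ge-F_{B_j}-Y_j.$$
The remaining two blocks contribute $O(T)$. Thus, on every path,
$$\theta\mathcal L_N\ge\sum_j(-F_{B_j}-Y_j)-O(T).$$
Since $\mathbb EF_{B_j}=-\theta\rho^*T+O(1)$,
$$\liminf_N\frac{\mathbb E\mathcal L_N}N\ge\rho^*+\frac{\log(1/\delta_r)-C}{\theta T}.$$
Finally, $T\sim t$ and $\log(1/\delta_r)\sim\frac12\log t$. ∎

## Appendix D. Proof of Proposition 3

We first find many cheap plans. We then show that their starting reputations fill a set of at least inverse-polynomial measure. Finally, we reach that set in logarithmically many periods.

**Lemma 4.** *For large $t$, the following holds with probability at least $1-t^{-2}$. The set $G$ of plans of length $t$ with*
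$$\max_{j\le t}\sigma(z^j)\le C\log t,\qquad\sigma(z)\ge-C\log t$$
*satisfies $\mu(G)\ge t^{-C}$.*

*Proof.* Split the block into $q=O(\log t)$ pieces of lengths $t_1,\dots,t_q$. Doubling from both ends, we arrange that $t_1=t_q=1$ and that neighboring lengths differ by a factor of at most six.

*Fluctuations caused by the shocks.* Within a piece, put $g_j=\theta F_j'(\theta)-F_j(\theta)$. This quantity is additive over blocks up to $O(1)$. Its mean is $O(1)$ because $\theta P'=P$. So $g_j$ is within $O(1)$ of the conditional expectation of $g_{t_i}$ given the piece's first $j$ shocks, and that martingale has bounded increments.

Let $e_i=\sqrt{t_i}+\max_{j\le t_i}|g_j|$. The maximal Azuma inequality gives $\mathbb E\exp(ce_i^2/t_i)\le C$. The $e_i$ are independent. Hence, with probability at least $1-t^{-2}$,
$$\sum_ie_i^2/t_i\le C\log t.$$
Fix such shocks.

*Steering one piece.* Consider a piece with $l=t_i$ and $e=e_i$. Let $x$ satisfy $|x|+e\le c_1l$, where $c_1$ is small. By Lemma 3(b), there is $\theta'$ with
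$$\theta F_l'(\theta')-F_l(\theta)=x,\qquad|\theta'-\theta|\le C(|x|+e)/l\le1.$$
Let $G(x)$ consist of the plans with $\max_j|h(z^j)+F_j'(\theta')|\le C\sqrt l$. For suitable $C$, Lemma 3(b) gives $\mu^{\theta'}(G(x))\ge1/2$. On this set, Taylor's formula gives
$$\log(\mu/\mu^{\theta'})\ge-C|\theta'-\theta|\sqrt l-C|\theta'-\theta|^2l.$$
Therefore $\mu(G(x))\ge\exp(-C(|x|+e)^2/l)$.

For $z\in G(x)$ we also have
$$\sigma(z^j)=g_j+\theta\big(F_j'(\theta')-F_j'(\theta)\big)+O(\sqrt l).$$
By convexity and Lemma 3(a), the middle term lies between $0$ and $x-g_l$, up to $O(1)$. So, for a constant $C_1$,
$$|\sigma(z)-x|\le C_1\sqrt l,\qquad\max_j\sigma(z^j)\le x^++C_1e.\tag{7}$$

*Joining the pieces.* Set targets $a_0=a_q=0$ and $a_i=-2C_1(e_i+e_{i+1})$ for $0<i<q$. With $e_0=e_{q+1}=0$, put $\beta_i=(e_{i-1}+e_i+e_{i+1})^2/t_i$. Then $\sum_i\beta_i\le C\log t$.

We choose the pieces in order and keep a recorded level $v_i$, starting from $v_0=0$. We maintain $|v_i-a_i|\le C_1\sqrt{t_i}$. For piece $i$, let $x=a_i-v_{i-1}$, so that $(|x|+e_i)^2\le C\beta_it_i$.

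- If $|x|+e_i\le c_1t_i$, allow any $z\in G(x)$ and set $v_i=v_{i-1}+\sigma(z)$.
- Otherwise $t_i+|x|\le C\beta_i$. Allow every plan and set $v_i=a_i$.

In both cases the allowed plans have mass at least $e^{-C\beta_i}$, and $v_i-v_{i-1}=\sigma(z)+O(\beta_i)$.

Also $v_{i-1}+\sigma(z^j)\le C\beta_i$ throughout the piece. In the first case, (7) bounds this by $\max\{v_{i-1},a_i\}+C_1e_i$, which is nonpositive for interior pieces and bounded for the end pieces. In the second case, use $v_{i-1}\le0$ and $|\sigma(z^j)|\le Ct_i$.

Finally $v_q=O(1)$. Concatenation changes surpluses and logarithms of masses by $O(q)$. Summing the errors proves the lemma. ∎

**Lemma 5.** *For large $t$, with probability at least $1-2t^{-2}$, the union of the sets $\phi_z(K')$ over plans of length $t$ with $\sigma(z)\ge-C\log t$ has measure at least $t^{-C}$.*

*Proof.* Round the shocks down to multiples of $1/t$. This changes every $\log d_z$, $\sigma(z)$ and $\log\mu(z)$ by $O(1)$. So Lemma 4 holds for the rounded shocks with a larger constant. Condition on rounded shocks that satisfy it, and compute $G$, $\mu$ and $d_z$ from them. The true shocks remain independent, with densities at most $t$.

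Lemma 1(c), compactness and a change of variables give
$$\int_0^1|\phi_{L,U}(E)\cap\phi_{H,U}(E')|\,dU\le C|E||E'|\qquad(E,E'\subset I).$$
Let $z,z'$ have longest common prefix $x$. Integrating over the shock in the first period where they differ gives
$$\mathbb E|\phi_z(K')\cap\phi_{z'}(K')|\le Ct\,d_zd_{z'}/d_x.$$
This also holds for $z=z'$.

Put $\Phi=\sum_{z\in G}(\mu(z)/d_z)\mathbf 1_{\phi_z(K')}$. Then $\int\Phi\ge t^{-C}$ always. Let $\mu[x]$ be the mass of the plans that begin with $x$. If $x$ is a prefix of a plan in $G$, then $\mu[x]/d_x\asymp e^{\sigma(x)}\le t^C$. Summing over these prefixes,
$$\mathbb E\int\Phi^2\le Ct\sum_x\mu[x]^2/d_x\le t^{C}.$$
Markov's inequality and $|\{\Phi>0\}|\ge(\int\Phi)^2/\int\Phi^2$ finish the proof. ∎

**Lemma 6.** *For every $\delta\in(0,1/2]$ there is $t\le C\log(1/\delta)$ with the following property. For each $R\in K$ and each Borel set $E\subset I$ with $|E|\ge\delta$, with probability at least $1-\delta$ some plan $z$ of length $t$ has $R\in\phi_z(E)$.*

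*Proof.* We use $l+l'$ periods, with $l$ large and $l'=O(l)$.

*Many plans.* Use $H$ to the left of $O$, use $L$ to its right, and toss a fair coin in $O$. By Lemma 1(b), every successor lies in $K'$.

From any point of $K$, this rule visits $O$ within a fixed number of periods with probability at least $c$. To see this, fix the first action and all shocks except the first. As that shock varies, the next reputation covers an interval of length at least $c$. While the interval misses the midpoint of $O$, move it by the action for its side. Each of its points either follows the rule or has already visited $O$. The interval stays in $K$ and grows by a factor of at least $1/\lambda$ per step. After boundedly many steps it therefore contains the midpoint, and it meets $O$ in length at least $c$. The corresponding first shocks have measure at least $c$.

By the Markov property, the rule makes at least $cl$ tosses in $l$ periods, except with probability $Ce^{-cl}$. Given the shocks, each plan with that many tosses has probability at most $2^{-cl}$. By Markov's inequality, such plans carry at least half of the conditional probability, outside a set of shocks of probability $Ce^{-cl}$. For all other shocks there are $M\ge ce^{cl}$ plans that keep the reputation in $K'$. After discarding at most half, we may assume that they share their first action.

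Let $r=1/\lceil e^{C_2l}\rceil$, with $C_2$ large. Partition $[0,1]^l$ into cubes of side $r$. Condition on $(U_1,\dots,U_l)$ lying in a cube that contains a shock vector with $M$ such plans, and fix these plans. The final reputation $X_z$ has first and second derivatives in the shocks bounded by $e^{Cl}$, as do the intermediate reputations. So these plans keep the reputation in $K$ throughout the concentric cube of side $3r$.

*Spreading the target.* Choose $l'=O(l)$ with $\lambda^{l'}\le r^2/4$, and fix the shocks of the last $l'$ periods. Divide $K$ into equal cells with length between $r^2$ and $2r^2$.

The intervals $\phi_{z'}(I)$, for plans $z'$ on these periods, cover $K$. Those contained in a given cell cover its middle half. By the Vitali covering lemma, a disjoint subfamily covers at least a sixth of the cell. By (2), $\bigcup_{z'}\phi_{z'}(E)$ therefore has relative measure at least $\gamma=c\delta$ in each cell. Choose a subset $E^*$ with relative measure exactly $\gamma$ in each cell.

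*Near independence.* Suppose two of the $M$ plans, $z$ and $\tilde z$, first differ in period $j\ge2$. Fix all shocks except $U_1$ and $U_j$. The map $(U_1,U_j)\mapsto(X_z,X_{\tilde z})$ is a composition of three maps:

1. the map $(U_1,U_j)\mapsto(R_j,U_j)$;
2. the map of Lemma 1(c);
3. an expanding map in each coordinate.

Its Jacobian therefore has absolute value at least $c$.

Put $\zeta=re^{Cl}$, where this $C$ does not depend on $C_2$. Take $C_2$ so large that $\zeta\le e^{-l}$. On the enlarged square, the derivative equals $A(\mathrm{Id}+O(\zeta))$ for a constant matrix $A$ with $\|A^{-1}\|\le e^{Cl}$. The map is thus injective there, and its Jacobian is constant up to a factor $1+O(\zeta)$.

Consider any product of two cells that meets the image of the original square. It lies in the image of the enlarged square, and its preimage has diameter $O(\zeta r)$. A fraction $(1+O(\zeta))\gamma^2$ of that preimage is mapped into $E^*\times E^*$. Preimages that cross the boundary of the original square have total area $O(\zeta r^2)$. This argument and its one-dimensional version in $U_1$ give
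$$\mathbb P(X_z,X_{\tilde z}\in E^*)=(1+O(\zeta))\gamma^2,\qquad\mathbb P(X_z\in E^*)=(1+O(\zeta))\gamma.$$

By Chebyshev's inequality, all $M$ plans miss $E^*$ with probability at most $C/(M\gamma)+C\zeta$. The total failure probability is at most $Ce^{-cl}/\delta$. Taking $l$ to be a large multiple of $\log(1/\delta)$ proves the lemma. ∎

*Proof of Proposition 3.* By Lemma 1(b), the minimum always exists and is at most $T$. So we may assume that $T$ is large.

Put $\delta=T^{-C_3}$, where $C_3\ge2$ is at least the exponent in Lemma 5. Reserve the first $O(\log T)$ periods for Lemma 6, and let $B$ be the remaining block. Lemma 5 on $B$ gives a set $E$ that is independent of the earlier shocks. Apply Lemma 6 to it.

With probability $1-O(T^{-2})$, we obtain a plan with $R\in\phi_z(K')$ and
$$\theta h(z)\le-F_B(\theta)+C\log T.$$
Now take expectations, using $|F_B|\le CT$ and $\mathbb EF_B=-\theta\rho^*|B|+O(1)$. ∎

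## Appendix E. Proof of Theorem 1

**Part (i).** Proposition 3 with $T=N$ gives the aware firm an expected loss of at most $\rho^*N+C\log N$.

For the converse, fix $1\le t\le N$ and condition on all shocks except $U_1$. If $\bar z$ is $z$ without its first action, then $\mathbb P(R_1\in\phi_z(I))\le Cd_{\bar z}$. Also $\sigma(z)=\sigma(\bar z)+O(1)$ and $\sum_{\bar z}d_{\bar z}e^{\sigma(\bar z)}=1$. So the probability that some plan of length $t$ stays in $I$ with surplus above $3\log N$ is $O(N^{-3})$. With probability $1-O(N^{-2})$, this happens for no $t\le N$.

On that event, let $t\le N$ be the length of the longest initial plan with which the firm stays in $I$. Lemma 1(d), (4) and Lemma 3(a) give
$$\theta\mathcal L_N\ge-F_t-3\log N+\theta(N-t)-C\ge-F_N-3\log N-C.$$
Taking expectations proves (i).

**Lower bounds.** Part (i) and Proposition 2 give (iii). They also give the lower bound in (ii) for large $m$, because
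$$\mathrm{VoI}(n,b)\ge\max\{\mathrm{VoI}(n,\infty),\mathrm{VoI}(\infty,b)\}.$$
Since VoI is nonincreasing in $n$ and $b$, decreasing $c$ covers all smaller $m\ge2$.

**Upper bound.** For large $m$, use blocks of length $T=\lfloor c_2m\rfloor$, with $c_2\le1$ small. At the start of each block, the firm considers the plans that stay in $I$ and end in $K$ for all shocks consistent with its forecast. It follows one with the fewest high advertisements.

Forecast errors move the reputation by at most $2^{-m}e^{CT}$, which tends to zero when $c_2$ is small. A plan with $R\in\phi_z(K')$ under the true shocks stays a fixed distance from the boundary of $I$, and it ends a fixed distance inside $K$. Hence it is among the plans considered.

Each block starts in $K$, at a reputation that depends only on earlier shocks. Proposition 3 therefore bounds the expected loss of each block by $\rho^*T+C\log T$. With (i), this gives $\mathrm{VoI}(n,b)\le C(\log m)/m$.

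For bounded $m$, the rule in Lemma 1(b) needs no forecast and has $\mathcal L_N\le N$, so it suffices to increase $C$. ∎
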